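# Low Memory Forces Late Stopping in Kalman-based and Other Stochastic Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalman-based stochastic gradient descent (kSGD) solves a well-conditioned linear regression problem in $n$ unknowns to squared error $\epsilon$, and recognizes that it has done so, after $O(n/\epsilon)$ observations. It stores an $n\times n$ matrix. We determine how long a method with only $S$ bits of memory must wait before it can stop. The observations are Gaussian with unit noise, they are read as a stream or in cyclic epochs, and the wait is measured at identity covariance. We prove two lower bounds for $S\ge n$ and $\epsilon\le 1/16$. (1) A rule that never stops before the kSGD condition holds, on any sequence of regressors, needs $\Omega(n^3/(\epsilon S))$ reads. (2) Any method that stops with a wrong answer with probability at most $\delta\in[e^{-n},1/4]$, for every covariance $0\prec Q\preceq I$ and every parameter in the unit ball, needs $\Omega(n/\epsilon+n^2\log(1/\delta)/(S\log^7n))$ reads. On a stream, both bounds are attained up to logarithmic factors when $\epsilon\ge 1/n$ and $Cn\log n\le S\le n^2$. Thus, with low memory, certifying convergence can take polynomially longer than converging.

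## 1. Introduction

Patel [13] identified two weaknesses of stochastic gradient descent (SGD): it is sensitive to conditioning, and it has no fast, justified stop condition. For linear regression, his kSGD method removes both by updating an $n\times n$ covariance estimate $M_k$ and stopping when $\operatorname{tr}M_k\le\epsilon$. He contrasts this with methods whose number of epochs grows with the requested confidence, and he proposes low memory, multiple epoch and parallel versions of kSGD as further work. We ask how much of the stop condition such versions can keep.

Known memory lower bounds for regression concern the computation of the estimate. Sharan, Sidford and Valiant [17] showed that subquadratic memory slows convergence to very small error, and the sharp order $n\log(1/\epsilon)$ was recently obtained for noiseless observations [12]. Dagan, Kur and Shamir [1] showed that finding an approximate null vector of $n-1$ Gaussian rows in one pass needs $\Omega(n^2)$ bits. Memory–sample tradeoffs for hidden structure, at constant error probability, appear in [4, 5, 15]. In our setting, estimation is easy with nearly linear memory, and so is stopping at constant confidence (§5). The difficulty therefore has a different source.

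Work on certification is closer. Stop conditions for SGD are developed in [14], without memory lower bounds. Liu and Qu [10] show that certifying a low-rank approximation takes order $\log(1/\delta)$ queries when the matrix is accessible only through matrix–vector products. Zhang, Wainwright and Jordan [19] study counting the large eigenvalues of a distributed matrix. They prove communication bounds of $\Omega(n^2)$ bits for deterministic protocols and $\Omega(n)$ bits for randomized ones. Their deterministic bound requires an answer on every input, whereas a stop condition may decline to stop. Their randomized bound does not grow with the confidence.

Under the assumptions of §2 and §3, we obtain the following.

1. Any safe substitute for the kSGD stop condition that uses $S$ bits is slower than kSGD by a factor $\Omega(n^2/S)$, for every tolerance $\epsilon\le1$ (Theorem 4.1).
2. Allowing a different stop condition, randomization, and an error probability $\delta\in[e^{-n},1/4]$ still leaves a cost of order $n^2\log(1/\delta)/(S\log^7 n)$ reads. This holds even if validity is required only for independent Gaussian observations (Theorem 4.6).
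3. On a stream, both bounds are tight up to powers of $\log n$ when $1/n\le\epsilon\le 1/16$ and $Cn\log n\le S\le n^2$ (Theorems 5.1 and 5.2).

To our knowledge, these are the first polynomial separations between converging and stopping for memory-bounded regression.

In §2 we state the model, and in §3 we define the two guarantees. In §4 we prove the lower bounds, and in §5 we give matching algorithms. In §6 we compare the costs, and in §7 we conclude.

## 2. The Regression Problem & Bounded Memory

Throughout, $n$ exceeds an absolute constant and $\ell=\log n$. The letters $c,C$ denote positive absolute constants, and $o(1)$ refers to $n\to\infty$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.

**Assumption 1.** The observations $(X_i,Y_i)$ are independent, with $X_i\sim\mathcal N(0,Q)$ and $Y_i=X_i^T\beta^*+\xi_i$. The errors $\xi_i\sim\mathcal N(0,1)$ are independent of the regressors. The unknowns satisfy $0\prec Q\preceq I$ and $\|\beta^*\|\le1$.

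The data source holds $N$ observations, where $n\le N\le\infty$. They are read in order, and the reading restarts at the end of each epoch. A *stream* has $N=\infty$.

An *$S$-bit method* has a state in $\{0,1\}^S$ and free access to an independent random seed. At each read, its new state is an arbitrary measurable function of the old state, the observation, the time and the seed. Its decision to stop and its output $\hat\beta$ are functions of the state, the time and the seed. We always assume $S\ge n$.

We use the standard passage from memory to communication (see, for example, [4]). Fix $b\le n$ and a horizon $T$. Arrange the regressors read by time $T$ as the rows of $K=\lceil\min(N,T)/b\rceil$ blocks $W_1,\dots,W_K\in\mathbb R^{b\times n}$, padding the last block with unread rows. A *product set* is a set $A_1\times\dots\times A_K$ with measurable $A_j\subset\mathbb R^{b\times n}$.

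**Lemma 2.1.** *Fix the seed, the responses, and a measurable set of outputs. Let $H=S(2T/b+1)$. Then $H\ge Kn$, and $(\mathbb R^{b\times n})^K$ has a partition into at most $e^H$ product sets such that stopping by time $T$ with an output in the given set is a union of cells.*

*Proof.* The $T$ reads form at most $2T/b+1$ runs, each inside one block. Record the state after each run. Once the method has stopped, record instead one of two symbols, according to its output. Each entry has at most $2^S+2\le e^S$ values, and it is determined by the preceding entry and one block. Hence the inputs with a given record form a product set. ∎

## 3. kSGD & Two Guarantees

With tuning parameters equal to one, $M_0=I$ and $\beta_0=0$, kSGD satisfies [13, §4.1]

$$
M_k=\Big(I+\sum_{i\le k}X_iX_i^T\Big)^{-1},\qquad \beta_k-\beta^*=M_k\Big(-\beta^*+\sum_{i\le k}X_i\xi_i\Big).\tag{3.1}
$$

For $k>N$ we put $M_k=M_N$, since rereading an observation adds no information.

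Under a standard Gaussian prior, $M_k$ is the posterior covariance of $\beta^*$. No estimate then has mean squared error below $\operatorname{tr}M_k$, given the regressors. A rule that stops on the basis of the regressors, and guarantees this conditional error to be at most $\epsilon$, therefore cannot stop before kSGD does.

**Definition 3.1.** An *$\epsilon$-safe monitor* is a method that reads only the regressors and, for every fixed sequence of regressors, has probability zero of stopping at a time $k$ with $\operatorname{tr}M_k>\epsilon$.

The second guarantee does not refer to $M_k$, and it allows mistakes.

**Definition 3.2.** A method is *$(\epsilon,\delta)$-justified* if, for every $(Q,\beta^*)$ in Assumption 1, the probability that it stops with $\|\hat\beta-\beta^*\|^2>\epsilon$ is at most $\delta$.

For $\epsilon\le1$, kSGD provides both guarantees. Its trace rule is $\epsilon$-safe. The variant that stops when $\|M_k\|\le\epsilon/(10n)$ is $(\epsilon,e^{-n})$-justified. Indeed, given the regressors, the error in (3.1) is Gaussian with mean of norm at most $\|M_k\|$ and covariance at most $M_k$, and $\mathbb P(\chi^2_n>5n)\le e^{-n}$. On a stream with $Q=I$, both rules stop after $O(n/\epsilon)$ reads with high probability.

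This raises two questions.

1. How late must a safe monitor with $S$ bits be? We answer this in §4.1.
2. How much of the delay remains for a justified method? We answer this in §4.3, using a theorem on product sets proved in §4.2.

## 4. Analysis

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{b\times n}$, and let $P_0=\gamma^{\otimes K}$. We write $\pi(f)=\int f\,d\pi$, and $\varphi(\cdot\,;\Sigma)$ for the density of $\mathcal N(0,\Sigma)$. For a product set of positive measure, we put $\pi_j=\gamma(\cdot\mid A_j)$. The standard facts (F1)–(F5) are stated in Appendix A.

### 4.1. The Delay of a Safe Monitor

A product set of large measure contains a sequence of blocks that are all close to one matrix. That sequence carries little information about the kernel of the matrix.

**Theorem 4.1.** *Let $0<\epsilon\le1$. If an $S$-bit $\epsilon$-safe monitor stops within $T$ reads with probability at least $1/2$ when $Q=I$, then*

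$$
T\ge\frac{n^3}{72\,\epsilon S}.
$$

*Proof.* Since $\operatorname{tr}M_k>1$ for $k<n$, we have $T\ge n$. Take $b=\lfloor n/2\rfloor$ in Lemma 2.1, so that $H\le6ST/n$.

By Fubini's theorem, we can fix a seed for which the monitor stops by time $T$ with probability at least $1/2$ and errs by time $T$ only on a null set. Some stopping cell $A$ then has $P_0(A)\ge e^{-H-1}$. By (F1), couple each $W_j\sim\pi_j$ to the same $G\sim\gamma$ so that

$$
\mathbb E\sum_j\|W_j-G\|_F^2\le2H+2.
$$

Choose an outcome in which the sum is at most $2H+2$ and each $W_j$ lies in the support of $\pi_j$.

Let $v_1,\dots,v_d$ be an orthonormal basis of $\ker G$, so $d\ge n/2$. Then $\sum_iv_i^TM_T^{-1}v_i\le d+2H+2$. The Cauchy–Schwarz inequality gives

$$
\operatorname{tr}M_T\ge\sum_{i=1}^d\frac1{v_i^TM_T^{-1}v_i}\ge\frac{d^2}{d+2H+2}\ge\frac{n^2}{12H}.
$$

Suppose the right side exceeds $\epsilon$. Then $\operatorname{tr}M_T>\epsilon$ in a neighborhood of $(W_1,\dots,W_K)$, and this neighborhood meets $A$ in positive measure. Since $\operatorname{tr}M_k$ is nonincreasing, the monitor errs there, which is a contradiction. Hence $H\ge n^2/(12\epsilon)$. ∎

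### 4.2. Hiding a Nearly Null Direction

The sequence just constructed depends on the seed, and its blocks are far from independent. To defeat a justified method, we need a fixed Gaussian law. We also need the variance in some direction to be polynomially small, so that the responses do not expose an error in that direction. We take

$$
Q_v=(I+nvv^T)^{-1},\qquad n/2\le\|v\|^2\le2n.
$$

Let $P_v$ be the law of the blocks when their rows are independent $\mathcal N(0,Q_v)$ vectors. The likelihood ratio of one block is

$$
\Lambda_v(W)=(1+n\|v\|^2)^{b/2}\exp(-n\|Wv\|^2/2).
$$

The main result of this subsection, Theorem 4.5, says that replacing $P_0$ by a fixed mixture of the $P_v$ reduces the probability of a typical cell by a factor of at most $\exp(C\ell^4H/n)$.

A method can rule out most $v$ by storing a single row, because $v$ must be nearly orthogonal to that row. We therefore first remove the directions that a cell remembers. We then show that a constant fraction of the remaining vectors $v$ are compatible with all blocks at once.

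In this subsection and in Appendix B,

$$
b=\lfloor n/\ell^2\rfloor,\quad D=n/\ell,\quad\theta=\ell^{-2/3},\quad\alpha=\theta n/80,\quad\eta=n^{-3},\quad Kn\le H\le n^2/\ell^5.\tag{4.1}
$$

Note that $b\ell\le D=o(\alpha)$. Let $\Omega$ be the set of blocks whose $b$ singular values lie in $[\sqrt n/2,2\sqrt n]$. For a subspace $E\subset\mathbb R^n$, let $W_E$ be the restriction of $W$ to $E$. Let $\Pi_E(W)$ be the orthogonal projection of $E$ onto the row space of $W_E$.

Call a pair $(A,E)$, consisting of a product set and a subspace, *regular* if $A\subset\Omega^K$, $P_0(A)\ge e^{-5H}$, $\operatorname{codim}E\le\ell H/n$, and

$$
\pi_j\big(\|\Pi_E(W)u\|^2\ge\theta\big)\le e^{-\alpha}\quad\text{for all $j$ and all unit vectors }u\in E.\tag{4.2}
$$

The next lemma is modeled on the density-restoring partitions of Göös, Pitassi and Watson [6].

**Lemma 4.2.** *Given a partition into at most $e^H$ product sets, there are finitely many regular pairs whose sets are disjoint, each lie inside one cell, and have total $P_0$-measure $1-o(1)$.*

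*Proof.* Intersect each cell with $\Omega^K$, and discard the resulting sets of measure below $e^{-2H}$. By (F2), the loss is $o(1)$. Each remaining set enters level $0$ with $E=\mathbb R^n$.

Suppose a set $A^\circ$ enters level $m$ with subspace $E$. Start from $A=A^\circ$ and repeat the following steps.

- If $P_0(A)<e^{-\alpha}P_0(A^\circ)$, discard $A$ and finish.
- If (4.2) holds, keep $(A,E)$ and finish.
- Otherwise choose a violating $(j,u)$, and remove from $A$ the part where $\|\Pi_E(W_j)u\|^2\ge\theta$. The removed part enters level $m+1$ with subspace $E\cap u^\perp$.

All sets produced are product sets. Each removal takes at least a fraction $e^{-\alpha}$ of $A$, so the loop is finite. By induction, a set entering level $m$ has measure at least $e^{-2H-2m\alpha}$.

Such a set also lies in $m$ events $\{\|\Pi_{E_i}(W_{j_i})u_i\|^2\ge\theta\}$, where $E_{i+1}=E_i\cap u_i^\perp$. Orthogonal maps that fix $E_i^\perp$ pointwise preserve $P_0$ and the first $i-1$ events. Given those events, the row space of $(W_{j_i})_{E_i}$ is therefore uniformly distributed. If $m\le n/2$, the conditional probability of the $i$th event is at most

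$$
\mathbb P(\chi^2_b\ge\theta n/4)+\mathbb P(\chi^2_{\dim E_i}\le n/4)\le2^{b/2}e^{-\theta n/16}+e^{-cn}\le e^{-4\alpha}.
$$

So the set has measure at most $e^{-4m\alpha}$. Comparing the two bounds gives $m\le H/\alpha\le\ell H/n=o(n)$, and no higher level is reached.

Kept sets have measure at least $e^{-4H-\alpha}\ge e^{-5H}$. The sets entering any one level are disjoint, so the loops discard measure at most $ne^{-\alpha}=o(1)$. ∎

Next we show that the density of a suitable Gaussian mixture is not too small at typical Gaussian points. Ledoux, Nourdin and Peccati [9] bound the entropy of a measure relative to the Gaussian through its Stein kernel. We need the entropy in the reverse order. We use their interpolation and the score formula (4.3), which goes back to [11], and we close the estimate with an operator norm bound.

**Lemma 4.3.** *Let $d\le n$, and let $\Xi$ be a random $d\times d$ matrix with $\eta I\preceq\Xi\preceq2I$ and $\mathbb P(\Xi=I)\ge e^{-D}$. Let $V\sim\mathcal N(0,\Xi)$ given $\Xi$, and put $\tau(x)=\mathbb E[\Xi\mid V=x]$. Suppose that*

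$$
\|\tau(x)-I\|\le3\theta,\qquad\|\tau(x)-I\|_F^2\le s\qquad\text{whenever }\|x\|^2\le4n.
$$

*Let $Z\sim\gamma_d=\mathcal N(0,I_d)$ be independent of $(\Xi,V)$. Then the density $g$ of $\sqrt{1-\eta}\,V+\sqrt\eta\,Z$ with respect to $\gamma_d$ satisfies*

$$
\int\log_+(1/g)\,d\gamma_d\le C\ell(s+1).
$$

*Proof.* For $t\in[\eta,1]$, let $V_t=\sqrt{1-t}\,V+\sqrt t\,Z$ have density $g_t$ with respect to $\gamma_d$. Put $\mathcal R(t)=-\int\log g_t\,d\gamma_d$. Then $g_t\ge e^{-D}$ and $\mathcal R(1)=0$. The covariances in the mixture are bounded above and below, so $\log g_t$ and its derivatives grow at most polynomially. This justifies the differentiations and integrations by parts below.

For a smooth, compactly supported vector field $f$, Gaussian integration by parts gives

$$
\begin{aligned}
\mathbb E[V_t^Tf(V_t)-\operatorname{div}f(V_t)]&=(1-t)\,\mathbb E\operatorname{tr}\big[(\tau(V)-I)\nabla f(V_t)\big]\\
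&=\frac{1-t}{\sqrt t}\,\mathbb E\big[f(V_t)^T(\tau(V)-I)Z\big].
\end{aligned}
$$

The left side equals $\mathbb E[f(V_t)^T\nabla\log g_t(V_t)]$. Hence

$$
\nabla\log g_t(V_t)=\frac{1-t}{\sqrt t}\,\mathbb E[(\tau(V)-I)Z\mid V_t].\tag{4.3}
$$

Let $\tilde{\mathbb E}$ denote expectation after reweighting by $1/g_t(V_t)$. Under this probability law $V_t\sim\gamma_d$, and its entropy relative to the original law is exactly $\mathcal R(t)$. The Ornstein–Uhlenbeck equation $2(1-t)\partial_tg_t=\Delta g_t-x^T\nabla g_t$, followed by (4.3) and Jensen's inequality, gives

$$
-\mathcal R'(t)=\frac1{2(1-t)}\int\|\nabla\log g_t\|^2d\gamma_d\le\frac1{2t}\,\tilde{\mathbb E}\|(\tau(V)-I)Z\|^2.
$$

The event $\|V\|^2>4n$ contributes at most $e^Dn\,\mathbb P(\chi_n^2>2n)\le1$ to the last expectation. For the rest, put $\Phi=\|(\tau(V)-I)Z\|^2\mathbf 1\{\|V\|^2\le4n\}$. Condition on $V$ and use $-\frac12\log(1-x)\le x$ on $[0,1/2]$ to obtain

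$$
\log\mathbb E\exp\big(\Phi/(36\theta^2)\big)\le s/(18\theta^2).
$$

The entropy inequality in (F5) now gives $\tilde{\mathbb E}\Phi\le36\theta^2\mathcal R(t)+2s$. Therefore

$$
-t\mathcal R'(t)\le s+1+18\theta^2\mathcal R(t).
$$

Grönwall's inequality in the variable $\log(1/t)\in[0,3\ell]$ yields $\mathcal R(\eta)\le3\ell(s+1)e^{54\theta^2\ell}\le C\ell(s+1)$. Finally, $\int\log_+g\,d\gamma_d\le\int g\,d\gamma_d=1$. ∎

We now identify the mixtures to which Lemma 4.3 applies. Fix a regular pair $(A,E)$ and put $d=\dim E$. Let $h_j=n+\log(1/\gamma(A_j))$, so that $\sum_jh_j\le6H$. On $E$, define

$$
\Sigma_W=(I+nW_E^TW_E)^{-1},\qquad w(W)=(\det\Sigma_W)^{1/2},\qquad p_\pi(v)=\frac{\int w(W)\varphi(v;\Sigma_W)\,d\pi(W)}{\pi(w)}.
$$

For $v\in E$, the ratio of $\Lambda_v(W)$ to $w(W)\varphi(v;\Sigma_W)$ does not depend on $W$. Since $\gamma(\Lambda_v)=1$,

$$
\frac{P_v(A)}{P_0(A)}=\prod_{j=1}^K\pi_j(\Lambda_v)=\prod_{j=1}^K\frac{\pi_j(w)}{\gamma(w)}\cdot\frac{p_{\pi_j}(v)}{p_\gamma(v)}\qquad(v\in E).\tag{4.4}
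$$

Write $R_E(W)=I-\Sigma_W=F((W_E^TW_E)^{1/2})$, where $F(\sigma)=n\sigma^2/(1+n\sigma^2)$. Define $\tilde R_E$ in the same way, with $F$ replaced on $[0,\sqrt n/2]$ by its linear interpolant. Both $R_E$ and $\tilde R_E$ lie between $0$ and $\Pi_E$. The modified function is $2/\sqrt n$-Lipschitz. Applying (F4) to its even extension and the matrices $\left(\begin{smallmatrix}0&W_E\\W_E^T&0\end{smallmatrix}\right)$ gives

$$
\|\tilde R_E(W)-\tilde R_E(G)\|_F\le3n^{-1/2}\|W-G\|_F.\tag{4.5}
$$

By rotation invariance, $\gamma(\tilde R_E)=(1-a)I$, where $a=a_d$ depends on $E$ only through $d$, and $0\le1-a\le b/d$. Let $\mu=\mathcal N(0,aI)$ on $E$.

**Lemma 4.4.** *For a regular pair, the functions $g_j=(1-e^{-D})\,p_{\pi_j}/\varphi(\cdot\,;aI)+e^{-D}$ satisfy*

$$
\int\log_+(1/g_j)\,d\mu\le C\ell h_j/n.
$$

*Proof.* With probability $e^{-D}$, let $\Xi=I$. Otherwise draw $W$ from $w\pi_j/\pi_j(w)$ and let $\Xi=\Xi_W$, where

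$$
\Xi_W=\frac{\Sigma_W/a-\eta I}{1-\eta}=I+\frac{(1-a)I-R_E(W)}{a(1-\eta)}.
$$

The density $g$ of Lemma 4.3 is then $x\mapsto g_j(\sqrt a\,x)$. It suffices to verify the hypotheses of that lemma with $s=Ch_j/n$.

For $W\in\Omega$ we have $\eta I\preceq\Xi_W\preceq(1+2b/n)I$, and at most $b$ eigenvalues of $\Xi_W$ are below one. Hence, for $\|x\|^2\le4n$,

$$
\frac{\varphi(x;\Xi_W)}{\varphi(x;I)}\le\eta^{-b/2}e^{4b}\le e^{2D},\qquad\frac{w(W)}{\pi_j(w)}\le(1+4n^2)^{b/2}\le e^{2D}.
$$

The density of $V$ is at least $e^{-D}\varphi(x;I)$. By Bayes' rule, there is a measure $\pi^x\le e^{5D}\pi_j$, of total mass $|\pi^x|\le1$, such that

$$
\tau(x)-I=\frac1{a(1-\eta)}\int\big((1-a)I-R_E\big)\,d\pi^x.
$$

*Operator norm.* By (4.2) and $R_E\preceq\Pi_E$,

$$
0\preceq\int R_E\,d\pi^x\preceq(\theta+e^{5D-\alpha})I\preceq2\theta I.
$$

Since $1-a\le\theta$, this gives $\|\tau(x)-I\|\le3\theta$.

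*Frobenius norm.* The probability measure $\pi^x+(1-|\pi^x|)\gamma$ is at most $e^{2h_j}\gamma$. By (F1), couple a sample $W$ from it to $G\sim\gamma$ with $\mathbb E\|W-G\|_F^2\le4h_j$. The definition of $a$ and (4.5) give

$$
\Big\|\int\big((1-a)I-\tilde R_E\big)\,d\pi^x\Big\|_F=\big\|\mathbb E[\tilde R_E(G)-\tilde R_E(W)]\big\|_F\le6\sqrt{h_j/n}.
$$

Moreover, $\|R_E(W)-\tilde R_E(W)\|_F^2$ is at most the number of the $b$ singular values of $W_E$ that lie below $\sqrt n/2$. Except with probability $e^{-cn}$, all singular values of $G_E$ exceed $3\sqrt n/4$. In that case (F4) bounds this number by $16\|W-G\|_F^2/n$. Thus

$$
\Big\|\int(R_E-\tilde R_E)\,d\pi^x\Big\|_F^2\le64h_j/n+1.
$$

Since $h_j\ge n$, these bounds give $\|\tau(x)-I\|_F^2\le Ch_j/n$. ∎

The factors $\pi_j(w)/\gamma(w)$ in (4.4) need a separate argument, because $E$ depends on all the blocks. That argument is given in Appendix B.

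**Theorem 4.5.** *There is a measure $\rho$ of mass at most one on $\{n/2\le\|v\|^2\le2n\}$, depending only on $n$, with the following property. Assume (4.1), and let $\mathcal A$ be a union of cells of a partition into at most $e^H$ product sets. Then*

$$
\int P_v(\mathcal A)\,d\rho(v)\ge\big(P_0(\mathcal A)-\tfrac18\big)\exp(-C\ell^4H/n).
$$

*Proof.* Let $\rho$ be the average of $\mathcal N(0,a_dI_n)$ over the integers $n/2<d\le n$, restricted to the stated shell. By Lemmas 4.2 and B.2, it suffices to prove

$$
\int P_v(A)\,d\rho(v)\ge P_0(A)\exp(-C\ell^4H/n)
$$

for every regular pair that satisfies $\prod_j\pi_j(w)/\gamma(w)\ge\exp(-C\ell^4H/n)$.

Each of the following events has $\mu$-probability at least $7/8$:

$$
\sum_j\log_+(1/g_j(v))\le C\ell H/n,\qquad p_\gamma(v)\le8\varphi(v;aI),\qquad n/2\le\|v\|^2\le3n/2.
$$

The first bound follows from Lemma 4.4 and Markov's inequality, the second from Markov's inequality, and the third from Chebyshev's inequality. Let $\mathcal G\subset E$ be the intersection, so $\mu(\mathcal G)\ge1/2$.

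Since $\ell H/n=o(D)$, on $\mathcal G$ we have $g_j\ge2e^{-D}$, and hence $p_{\pi_j}/\varphi(\cdot\,;aI)\ge g_j/2$. By (4.4) and $K\le H/n$,

$$
P_v(A)\ge P_0(A)\exp(-C\ell^4H/n)\qquad(v\in\mathcal G).
$$

It remains to thicken $\mathcal G$. If $v\in\mathcal G$, $y\in E^\perp$, $\|y\|\le n^{-3}$ and $W\in\Omega$, then $\Lambda_{v+y}(W)\ge\Lambda_v(W)/e$. Thus $P_{v+y}(A)\ge e^{-K}P_v(A)$. These vectors $v+y$ lie in the shell. With $m=\operatorname{codim}E\le\ell H/n$, they have $\rho$-measure at least

$$
\frac1n\cdot\frac12\cdot n^{-4m}\ge\exp(-C\ell^2H/n).
$$

Integrating over them proves the claim. ∎

### 4.3. The Delay of a Justified Stop Condition

If a method stops quickly at $Q=I$ and $\beta^*=0$, Theorem 4.5 makes it stop with the same answer under some $Q_v$. The responses then cannot rule out a large component of $\beta^*$ along $v$.

**Theorem 4.6.** *Let $0<\epsilon\le1/16$ and $e^{-n}\le\delta\le1/4$. Suppose an $S$-bit $(\epsilon,\delta)$-justified method stops within $T$ reads with probability at least $1/2$ whenever $Q=I$ and $\|\beta^*\|\le1$. Then*

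$$
T\ge c\left(\frac n\epsilon+\frac{n^2\log(1/\delta)}{S\log^7n}\right).
$$

*Proof.* The first term is classical. The ball of radius $4\sqrt\epsilon$ contains $2^n$ parameters at mutual distance greater than $2\sqrt\epsilon$. The method identifies each of them with probability at least $1/4$. The law of $T$ observations under each has entropy at most $8T\epsilon$ relative to the law under $\beta^*=0$. Fano's inequality gives $T\ge cn/\epsilon$.

Now take $b=\lfloor n/\ell^2\rfloor$ in Lemma 2.1. Since $T\ge cn$, we have $H\le CST\ell^2/n$. If $T>n^2/\ell$ or $H>n^2/\ell^5$, the second term follows from $S\ge n$ and $\log(1/\delta)\le n$. Assume that neither holds.

Let $\mathcal A$ be the event that the method stops by time $T$ with $\|\hat\beta\|^2\le\epsilon$. Under $(Q,\beta^*)=(I,0)$, it has probability at least $1/4$. When $\beta^*=0$, the responses are independent of the regressors, and their law does not depend on $Q$. We may therefore apply Theorem 4.5 for each fixed seed and response sequence, and average. This gives a vector $v$ with $n/2\le\|v\|^2\le2n$ and

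$$
\mathbb P_{Q_v,0}(\mathcal A)\ge\exp(-C\ell^4H/n).
$$

Let $\beta=v/\|v\|$. Under $(Q_v,\beta)$, every output allowed by $\mathcal A$ is wrong, so $\mathbb P_{Q_v,\beta}(\mathcal A)\le\delta$. Each $X_i^T\beta$ has variance at most $2/n^2$. On the observations read by time $T$, the likelihood ratio of $(Q_v,0)$ to $(Q_v,\beta)$ therefore has second moment

$$
\mathbb E\exp\Big(\sum_{i\le\min(N,T)}(X_i^T\beta)^2\Big)\le(1-4/n^2)^{-T/2}\le2.
$$

By the Cauchy–Schwarz inequality, $\mathbb P_{Q_v,0}(\mathcal A)^2\le2\delta$. Hence

$$
\log(1/\delta)\le C\ell^4H/n\le C\ell^7ST/n^2.\qquad∎
$$

**Remark 1.** The proof uses validity only at $Q=I$ and at the matrices $Q_v$, whose condition numbers are at most $3n^2$.

**Remark 2.** The argument also covers parallel methods. Suppose $K$ machines each hold $\lfloor n/\ell^2\rfloor$ observations, have unlimited memory, and broadcast at most $H_0$ bits in total, which together with the seed determine the output. The transcripts are product sets, so Theorem 4.5 applies with $H=H_0+Kn$ unless $H>n^2/\ell^5$. For $\epsilon,\delta$ as above, a justified protocol that answers with probability at least $1/2$ at $(I,0)$ thus needs $H_0+Kn\ge cn\log(1/\delta)/\ell^5$.

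## 5. Algorithms

In this section, $1/n\le\epsilon\le1/16$ and $Cn\ell\le S\le n^2$. Both algorithms run mini-batch SGD on artificial problems whose solution is known to be zero, and check that it converges. Testing an operator on Gaussian vectors is a classical device [3, 7].

A *batch* consists of $N_1\le N$ consecutive reads. Put $\hat Q=N_1^{-1}\sum X_iX_i^T$ and $\zeta=N_1^{-1}\sum X_i\xi_i$. Call the batch *good* if

$$
Q/2\preceq\hat Q\preceq3Q/2,\qquad\|\zeta\|^2\le15n/N_1.
$$

If $N_1\ge Cn$, then (F2) and a chi-square tail bound show that a batch is good with probability at least $1-2e^{-3n}$.

A *sweep* of an $n\times p$ matrix $Z_0$ uses $t_0=\lceil20\ell\rceil$ batches to compute

$$
Z_t=Z_{t-1}-\tfrac12\hat Q_tZ_{t-1},\qquad t=1,\dots,t_0.
$$

It stores only $Z_{t-1}$ and an accumulator of the same size. We round stored numbers to multiples of $n^{-20}$. If one exceeds $n^{20}$ in absolute value, the algorithm never stops. All batches below have size at most $n^3$, so each update has rounding error at most $n^{-10}$ in Frobenius norm. With $S$ bits we can take $p=\lfloor cS/(n\ell)\rfloor\in[1,n]$.

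If $Q\succeq I/2$ and the batches are good, each exact update contracts by a factor $7/8$. A sweep then contracts by a factor of at most $n^{-2}$.

> **Algorithm 1: A safe monitor.**
> 1. Split the columns of $I_n$ into $\lceil n/p\rceil$ groups of at most $p$.
> 2. Sweep each group in turn, with $N_1=\lceil Ct_0n/\epsilon\rceil$.
> 3. Stop if every sweep had $\|Z_t\|\le2$ for all $t$ and $\|Z_{t_0}\|\le1/n$.

**Theorem 5.1.** *Let $1/n\le\epsilon\le1/16$ and $Cn\ell\le S\le n^2$. On a stream, Algorithm 1 is a deterministic $S$-bit $\epsilon$-safe monitor. If $I/2\preceq Q\preceq I$, it stops within $Cn^3\ell^3/(\epsilon S)$ reads with probability $1-o(1)$.*

*Proof.* The algorithm uses $\lceil n/p\rceil t_0N_1$ reads. If $Q\succeq I/2$, then with probability $1-o(1)$ all batches are good, no number overflows, and all checks pass.

For safety, take any sequence on which the checks pass. Up to rounding, $\hat Q_tZ_{t-1}=2(Z_{t-1}-Z_t)$. Hence $\|\hat Q_t^{1/2}Z_{t-1}\|^2=\|Z_{t-1}^T\hat Q_tZ_{t-1}\|\le25$. For a unit vector $v$, telescoping gives

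$$
\|Z_0^Tv\|\le\frac2n+\frac52\sum_{t=1}^{t_0}(v^T\hat Q_tv)^{1/2}.
$$

Square this and sum over the groups. The left sides sum to one, so

$$
1\le\frac8n+\frac{13t_0}{N_1}\sum_i(X_i^Tv)^2.
$$

Thus $M_k^{-1}\succeq(N_1/(26t_0))I\succeq(n/\epsilon)I$ at the stopping time, and $\operatorname{tr}M_k\le\epsilon$. ∎

> **Algorithm 2: A justified method.** Let $\lambda=1/(4t_0^2)$.
> 1. Sweep $\lceil\log(1/\delta)\rceil+1$ independent standard Gaussian vectors, at most $p$ at a time, with $N_1=\lceil Cn\rceil$. If any ends with norm above $1/10$, never stop.
> 2. Starting from $\beta=0$, make $\lceil4\ell/\lambda\rceil$ updates $\beta\leftarrow\beta+(2N_2)^{-1}\sum X_i(Y_i-X_i^T\beta)$, on batches of size $N_2=\lceil Cn/(\epsilon\lambda^2)\rceil$.
> 3. Stop and output $\beta$.

**Theorem 5.2.** *Let $1/n\le\epsilon\le1/16$, $Cn\ell\le S\le n^2$, $e^{-n}\le\delta\le1/4$ and $Cn\ell^4/\epsilon\le N\le\infty$. Algorithm 2 is an $S$-bit $(\epsilon,\delta)$-justified method. If $I/2\preceq Q\preceq I$, then with probability $1-o(1)$ it stops within*

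$$
C\left(\frac{n\ell^7}\epsilon+\frac{n^2\ell^2\log(1/\delta)}S\right)\text{ reads.}
$$

*Proof.* There are at most $n^2$ batches. By a union bound, which does not require distinct batches to be independent, all are good except with probability $2n^2e^{-3n}\le\delta/2$. The claim for $Q\succeq I/2$ follows from the contraction of a sweep and a count of the reads. To prove validity, assume that all batches are good.

Suppose first that $v^TQv<\lambda$ for some unit vector $v$. Each factor $I-\hat Q_t/2$ is a contraction, and it moves $v$ by at most $\frac34\sqrt\lambda\le1/(2t_0)$. The product $P$ of the factors in a sweep therefore has $\|P^Tv\|\ge1/2$. Allowing for rounding, a Gaussian vector $z$ passes Step 1 only if $|v^TPz|\le1/8$. Given the data, these events are independent, and each has probability at most $1/5$. So the method stops with probability at most $\delta/2$.

Suppose instead that $Q\succeq\lambda I$. Up to rounding, Step 2 maps the error $x=\beta-\beta^*$ to $(I-\hat Q/2)x+\zeta/2$. The new error has norm at most $(1-\lambda/4)\|x\|+\lambda\sqrt\epsilon/8$. The final error is therefore at most $1/n+\sqrt\epsilon/2\le\sqrt\epsilon$. ∎

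## 6. Complexity Comparison

Table 1 gives the number of reads on a stream with $Q=I$, in the parameter ranges of §5 and up to constant factors. The upper bound in the first row comes from Step 2 of Algorithm 2 alone, with $\lambda=1$.

**Table 1.** *The cost of converging and of stopping, with $L=\log(1/\delta)$.*

| Task | Memory | Lower bound | Upper bound |
|---|---|---|---|
| Converge with probability $1-e^{-n}$, no stop condition | $O(n\ell)$ bits | $n/\epsilon$ | $n\ell/\epsilon$ |
| kSGD, with either rule of §3 | $O(n^2)$ reals | $n/\epsilon$ | $n/\epsilon$ |
| $\epsilon$-safe monitor | $S$ bits | $n^3/(\epsilon S)$ | $n^3\ell^3/(\epsilon S)$ |
| $(\epsilon,\delta)$-justified method | $S$ bits | $n/\epsilon+n^2L/(S\ell^7)$ | $n\ell^7/\epsilon+n^2L\ell^2/S$ |

For example, fix $\epsilon$, take $S$ of order $n\log n$, and ask for the confidence $1-e^{-n}$ that kSGD provides. Convergence takes $O(n\log n)$ reads, while stopping takes $n^{2-o(1)}$. On a finite data set, Theorem 4.6 forces at least $cn^2\log(1/\delta)/(SN\ell^7)$ epochs. The growth of the epoch count with the confidence, noted in [13] for particular methods, is thus unavoidable with low memory at high confidence.

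## 7. Conclusion

Even on a perfectly conditioned Gaussian problem, a safe monitor with $S$ bits is slower than kSGD by a factor of order $n^2/S$. Allowing an error probability $\delta\ge e^{-n}$ replaces this factor by an additive cost of $n^2\log(1/\delta)/S$ reads. Both statements are sharp up to logarithmic factors in the ranges of §5.

We have not determined the logarithmic factors, and at constant $\delta$ Theorem 4.6 gives only the classical bound. Noiseless responses and adaptively chosen reading orders are not covered.

## Appendix A. Standard Facts

**(F1)** Talagrand's transport inequality [18]. If a probability measure satisfies $\pi\le e^h\gamma$, there is a coupling of $W\sim\pi$ and $G\sim\gamma$ with $\mathbb E\|W-G\|_F^2\le2h$.

**(F2)** Let $G$ be a standard Gaussian $p\times q$ matrix with $p\le q$. With probability at least $1-2e^{-t^2/2}$, its singular values lie within $\sqrt p+t$ of $\sqrt q$ [2]. Also, $\det(GG^T)$ is distributed as a product of independent variables $\chi^2_q,\dots,\chi^2_{q-p+1}$, and $\mathbb E\operatorname{tr}(GG^T)^{-1}=p/(q-p-1)$ when $q>p+1$.

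**(F3)** For smooth $f$, $\operatorname{Var}_\gamma f\le\gamma(\|\nabla f\|_F^2)$. For $\kappa$-Lipschitz $f$, $\log\gamma(e^f)\le\gamma(f)+\kappa^2/2$. See [8].

**(F4)** The ordered singular values of a matrix, and the ordered eigenvalues of a symmetric matrix, are $1$-Lipschitz from the Frobenius norm to the Euclidean norm (Mirsky; Hoffman–Wielandt). If $f$ is $\kappa$-Lipschitz and $M,M'$ are symmetric, then $\|f(M)-f(M')\|_F\le\kappa\|M-M'\|_F$. This follows by expanding both sides in the two eigenbases.

**(F5)** Relative entropy is jointly convex, also when its second argument is an unnormalized density. It satisfies $\nu(f)\le\mathrm{KL}(\nu\Vert\pi)+\log\pi(e^f)$. See [16]. Finally, with $\Delta=\Sigma_2^{-1}-\Sigma_1^{-1}$,

$$
\mathrm{KL}\big(\mathcal N(0,\Sigma_1)\,\Vert\,\mathcal N(0,\Sigma_2)\big)\le\tfrac12\|\Sigma_1\|\,\|\Sigma_2\|\,\|\Delta\|_F^2,
$$

because the relative entropies in the two orders sum to $\frac12\operatorname{tr}(\Sigma_1\Delta\Sigma_2\Delta)$.

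## Appendix B. The Normalizing Constants

Fix the family of regular pairs from Lemma 4.2. For a pair $(A,E)$, put $U=E^\perp$ and $m=\dim U\le\ell H/n$. Write $R=R_{\mathbb R^n}$ and $\tilde R=\tilde R_{\mathbb R^n}$, and let $R[U]$ and $\tilde R[U]$ be their compressions to $U$. Let $r_1,\dots,r_m\in[0,1]$ be the eigenvalues of $\tilde R(W)[U]$.

We need a lower bound on conditional means of $-\sum_i\log(1-r_i)$. Markov's inequality for likelihood ratios gives upper bounds instead. We prove those upper bounds with a complex parameter, and then reverse the sign using roots of unity. For $|z|=1$ and $z\ne1$, put

$$
\psi_z(W)=-\sum_{i=1}^m\log|1-zr_i|,\qquad\kappa=\frac2{|1-z|}\ge1.
$$

For $r\in[0,1]$ we have $|1-z|\le|1-zr|+(1-r)\le2|1-zr|$, so $|1-zr|\ge1/\kappa$.

**Lemma B.1.** *Fix $z$ as above. Except for regular pairs of total measure at most $1/n$,*

$$
\sum_j\big(\pi_j(\psi_z)-\gamma(\psi_z)\big)\le C(\kappa^4+\kappa^2\ell)H/n.
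$$

*Proof.* Write $z=e^{i\phi}$, and define

$$
J=\begin{pmatrix}8&2\cos\phi\\2\cos\phi&-\frac12\sin^2\phi\end{pmatrix},\qquad B_0=\frac13\begin{pmatrix}-1&2\\2&-1\end{pmatrix},\qquad B_1=\frac12\begin{pmatrix}0&1\\1&0\end{pmatrix}.
$$

The matrix $I+J$ has trace in $[9.5,10]$ and determinant at least $4.5$. Hence the matrix $\Gamma_W=I+J\otimes\tilde R(W)$ on $\mathbb R^2\otimes\mathbb R^n$ has its spectrum in $[0.45,10]$.

*An auxiliary likelihood ratio.* Put

$$
f_\pi=\int\varphi(\cdot\,;\Gamma_W)\,d\pi(W),\qquad\mathcal L(A)=\int f_\gamma\prod_j\frac{f_{\pi_j}}{f_\gamma}.
$$

The sets $A$ are disjoint, so $\sum_AP_0(A)\prod_jf_{\pi_j}\le f_\gamma^K$ pointwise. Thus $\sum_AP_0(A)\mathcal L(A)\le1$, and $\log\mathcal L(A)\le\ell$ except on measure at most $1/n$. Fix a pair for which $\log\mathcal L(A)\le\ell$.

*A quadratic tilt.* Let $B=B_0\otimes P_U$, where $P_U$ is the orthogonal projection onto $U$. The eigenvalues of $I-\Gamma_WB$ are ones, together with the eigenvalues of the $2\times2$ matrices

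$$
I-(I+rJ)B_0=(I-rJB_1)(I-B_0),\qquad r=r_1,\dots,r_m.
$$

For every $r\in[0,1]$, this matrix has real eigenvalues of modulus at most $11$, because $0\prec I+rJ\preceq10I$ and $\|B_0\|=1$. The matrix $JB_1$ has trace $2\cos\phi$ and determinant one. The displayed matrix therefore has determinant $\frac43|1-zr|^2>0$. Its eigenvalues are positive at $r=0$, so by continuity they are positive on $[0,1]$, and they are at least $1/(9\kappa^2)$.

It follows that $\Gamma'_W=(\Gamma_W^{-1}-B)^{-1}$ satisfies $0\prec\Gamma'_W\preceq90\kappa^2I$. With $t(y)=(4/3)^{m/2}\exp(y^TBy/2)$, the determinant formula gives

$$
t(y)\,\varphi(y;\Gamma_W)=e^{\psi_z(W)}\varphi(y;\Gamma'_W).\tag{B.1}
$$

*Comparison.* Let $\nu=\int\varphi(\cdot\,;\Gamma'_G)\,d\gamma(G)$, and couple $W\sim\pi_j$ to $G\sim\gamma$ by (F1). By (4.5),

$$
\|(\Gamma'_W)^{-1}-(\Gamma'_G)^{-1}\|_F=\|\Gamma_W^{-1}-\Gamma_G^{-1}\|_F\le Cn^{-1/2}\|W-G\|_F.
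$$

Hence (B.1) and (F5) give

$$
\int\nu\log\frac\nu{tf_{\pi_j}}\le\mathbb E\Big[\mathrm{KL}\big(\mathcal N(0,\Gamma'_G)\,\Vert\,\mathcal N(0,\Gamma'_W)\big)-\psi_z(W)\Big]\le C\kappa^4h_j/n-\pi_j(\psi_z).
$$

By (F4) and (4.5), $\psi_z$ is Lipschitz with constant at most $3\kappa\sqrt{m/n}\le3\kappa$. Jensen's inequality and (F3) then give

$$
\int\nu\log\frac\nu{tf_\gamma}\ge-\log\int tf_\gamma=-\log\gamma(e^{\psi_z})\ge-\gamma(\psi_z)-C\kappa^2.
$$

Subtracting the first estimate from the second yields

$$
\int\nu\log\frac{f_{\pi_j}}{f_\gamma}\ge\pi_j(\psi_z)-\gamma(\psi_z)-C\kappa^4h_j/n.
$$

Also $\mathrm{KL}(\nu\Vert f_\gamma)\le C\kappa^2\|B\|_F^2\le C\kappa^2m$ by (F5). The entropy inequality therefore gives

$$
\sum_j\int\nu\log\frac{f_{\pi_j}}{f_\gamma}\le\mathrm{KL}(\nu\Vert f_\gamma)+\log\mathcal L(A)\le C\kappa^2m+\ell.
$$

The lemma follows from $\sum_jh_j\le6H$ and $m\le\ell H/n$. ∎

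**Lemma B.2.** *Except for regular pairs of total measure $o(1)$,*

$$
\sum_j\log\frac{\pi_j(w)}{\gamma(w)}\ge-C\ell^4H/n.
$$

*Proof.* Let $\bar w=\det(nW_EW_E^T)^{-1/2}\ge w$. For a chi variable, $\mathbb E\chi_k^{-1}\le(k-2)^{-1/2}$ and $\mathbb E\log\chi_k^{-1}\ge-\frac12\log k$. Thus (F2) gives $\log\gamma(\bar w)-\gamma(\log\bar w)\le b/(d-b-1)$. Moreover, $\log(\bar w/w)\le\frac12\operatorname{tr}(nW_EW_E^T)^{-1}$, which has mean $o(1)$. Hence $\log\gamma(w)\le\gamma(\log w)+1$.

By Jensen's inequality, it now suffices to bound $\sum_j(\pi_j-\gamma)(\log w)$ from below. Since $W_EW_E^T=WW^T-W_UW_U^T$, Sylvester's determinant identity gives

$$
\log w=\Psi_0+\tfrac12\Psi,\qquad\Psi_0=-\tfrac12\log\det(I+nWW^T),\qquad\Psi=-\log\det(I-R[U]).
$$

*The term $\Psi_0$.* This function does not depend on $E$, and $\|\nabla\Psi_0\|_F^2\le\operatorname{tr}(WW^T)^{-1}$. By (F2) and (F3), its variance is at most one. Thus $\sum_j(\pi_j-\gamma)(\Psi_0)$ is the conditional mean, given $A$, of a fixed centered variable with variance at most $K$. By Chebyshev's inequality, it is at least $-\ell K$ except on measure at most $\ell^{-2}$.

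*The term $\Psi$.* Let $q=\lceil\ell\rceil$ and $\omega=e^{2\pi i/q}$. Define

$$
\tilde\Psi=-\sum_{k=1}^{q-1}\psi_{\omega^k}=\sum_{i=1}^m\log(1+r_i+\dots+r_i^{q-1})\ge0.
$$

On $\Omega$ we have $R=\tilde R$, and so $\Psi-\tilde\Psi=-\sum_i\log(1-r_i^q)\ge0$. In particular, $\pi_j(\Psi)\ge\pi_j(\tilde\Psi)$.

Under $\gamma$, except with probability $e^{-cn}$, we have $W\in\Omega$ and $\|W_U\|\le\sqrt n/4$. On this event $r_i\le1/4$, so $\Psi-\tilde\Psi\le2n4^{-q}=o(1)$. Off this event, the bound $\Psi\le b\log(1+n\|W\|^2)$ and the Cauchy–Schwarz inequality show that the contribution to the mean is $o(1)$. Hence $\gamma(\Psi)\le\gamma(\tilde\Psi)+1$.

Finally, apply Lemma B.1 to $z=\omega^k$ for $k=1,\dots,q-1$. The corresponding constants satisfy $\kappa_k\le q/(2\min(k,q-k))$. Except on measure at most $q/n$,

$$
\sum_j(\pi_j-\gamma)(\Psi)\ge-K-C\sum_{k=1}^{q-1}(\kappa_k^4+\kappa_k^2\ell)\frac Hn\ge-C\ell^4\frac Hn.
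$$

Adding the two terms and using $K\le H/n$ completes the proof. ∎
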